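\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\avg}{avg}

\title{Steering Opinions in Signed Time-Varying Networks without Forecasts: A Polynomial Effort Guarantee under Full Actuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much control effort is lost by not knowing the future of a signed network whose opinions must be steered to a target. The $N$ agents follow signed Laplacian dynamics with a known bound on the weights. Every agent receives an input, and a central controller observes the network up to the present. Neither connectivity nor structural balance is assumed. Effort is the time integral of the largest input magnitude. Given a bounded, positive, continuous error tolerance that holds strictly at the start, we construct a causal controller that maintains it. On every horizon its effort is at most $O(N^3\log^2N)$ times that of the best input chosen with full foresight, plus an arbitrarily small constant. The factor is $O(N\log^2N)$ when the product of the horizon and the weight bound is polynomial in $N$, and a second controller achieves the factor $N$ on weight-balanced networks. A factor of order $N$ is unavoidable. Deterministic controllers that observe only the opinions admit no finite factor, already for four agents. The method extends convex function chasing to fully actuated, discrete-time, linear time-varying systems. For these, the best factor equals the transient gain of the system up to a factor $O(N^4\log^2N)$.
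\end{abstract}

\section{Introduction}

An institution that tries to counter misinformation works with limited resources on a social network that keeps changing. Whether an intervention is worth its cost depends on interactions that have not yet happened. A small push given to the right person today may spare many corrections tomorrow, while another push is wasted because the next conversation erases it. Knowing that a target can be reached therefore settles only part of the problem. One also wants to know whether it can be reached economically by a controller that cannot foresee the network.

Opinion formation under trust and mistrust is commonly described by Altafini's signed Laplacian model \cite{altafini}, whose uncontrolled behavior on time-varying graphs is analyzed in \cite{proskurnikov,xia}. Priya and Tripathy \cite{priya} add an input at every agent. They prove that the law
\begin{equation}\label{eq:ff}
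u(t)=L(t)x_d-K(t)\bigl(x(t)-x_d\bigr),
\end{equation}
with positive gains on the root nodes, drives the opinions to any target $x_d$. Their network is uniformly quasi-strongly $\delta$-connected and has a fixed, persistently structurally balanced root set. The first term of \eqref{eq:ff} cancels the pull of the network at every instant, even when successive pulls would cancel each other. Its cost can grow linearly in time on a network that needs no input at all (Section~\ref{sec:lower}). Gentil and Bhaya \cite{gentil} address limited resources by optimizing a sparse input one step at a time. Neither result compares the accumulated effort with the least possible effort.

Such comparisons are the subject of competitive analysis. For a state that moves only when pushed, the relevant problem is convex body chasing, posed by Friedman and Linial \cite{friedman}. Bubeck, Lee, Li and Sellke \cite{blls} obtained the ratio $2^{O(d)}$ in dimension $d$. Argue, Gupta, Guruganesh and Tang \cite{argue} and Sellke \cite{sellke} reduced it to $O(d)$, and Christianson \cite{christianson} showed that this order is optimal in every norm. For systems with their own dynamics, \cite{goel} treats quadratic costs with the dynamics known in advance, and \cite{shi} treats time-invariant systems with strongly convex costs. The work \cite{lin} allows time-varying dynamics, but it uses exact predictions and smooth, strongly convex costs, and it excludes state constraints. In \cite{yu}, chasing is used to select models for stabilization. To our knowledge, no ratio depending only on the dimension was available for hard constraints when the dynamics change arbitrarily and without notice, even for Laplacian dynamics.

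We provide such a ratio for the fully actuated model of \cite{priya}, keeping its bounded weights and dropping its connectivity and balance hypotheses. Theorem~\ref{thm:main} gives a centralized controller that uses only the past and present network and keeps the error within a prescribed positive tolerance, which may tend to zero at any rate. In the maximum norm, and up to an arbitrarily small additive constant, its effort on $[0,\tau]$ is within a factor
\[
O\bigl(N\min\{\log(2+NM_0\tau),\,N\log N\}^2\bigr)
\]
of the optimum with foresight, where $M_0$ bounds the weights. A second controller achieves the factor $N$ on weight-balanced networks. Proposition~\ref{prop:star} shows that order $N$ is necessary, and Proposition~\ref{prop:blind} shows that a deterministic controller must observe the network to obtain any finite factor. Theorem~\ref{thm:ltv} covers every fully actuated, discrete-time, linear time-varying system, with any norm as effort and with arbitrary convex losses and observed disturbances.

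The difficulty is that a directed network copies and erases past inputs, so the cheap directions keep changing. Switching consensus systems need not even have a common quadratic Lyapunov function \cite{olshevsky}. Our controller keeps a short list of past instants and writes the state as a sum of inputs applied at those instants. An entropy argument shows that among $O(N\log N)$ instants, one can always be forgotten cheaply. This turns the problem into a chasing problem without dynamics whose dimension does not grow with time.

Section~\ref{sec:pre} collects notation and classical facts, and Section~\ref{sec:problem} states the problem. The controller is built in Section~\ref{sec:design}. Section~\ref{sec:lower} contains an example and the lower bounds. Sections~\ref{sec:disc} and~\ref{sec:con} discuss the results and what remains open.

\section{Notations and Preliminaries}\label{sec:pre}

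\subsection*{Notations}
For $p\in[1,\infty]$, $\|\cdot\|_p$ denotes the $\ell_p$ norm and the matrix norm it induces. The standard basis vectors are $e_1,\dots,e_N$, and $\conv$ denotes the convex hull. The \emph{indicator} of a set equals $0$ on the set and $+\infty$ elsewhere. A \emph{loss} is a convex, lower semicontinuous function with values in $[0,\infty]$ that is finite somewhere. The Lebesgue average of $g$ over a set $D$ is $\avg_D g$.

\subsection*{Preliminaries}
A signed digraph on $V=\{1,\dots,N\}$ is given by real weights $a_{ij}$, where $a_{ij}$ is the influence of agent $j$ on agent $i$. It is \emph{undirected} if $a_{ij}=a_{ji}$ for all $i,j$, and \emph{weight-balanced} if $\sum_j|a_{ij}|=\sum_j|a_{ji}|$ for all $i$. Weight balance places no restriction on the signs. We use three classical facts.

(F1) If $\|P\|_1\le1$ and $\|P\|_\infty\le1$, then $P$ is a convex combination of signed permutation matrices. Indeed, $(|P_{ij}|)$ is bounded entrywise by a doubly stochastic matrix, which is a convex combination of permutation matrices \cite[Ch.~2]{marshall}. So $P$ is a convex combination of permutation patterns with entries in $[-1,1]$, and the claim follows.

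(F2) If $\mathcal E$ is the ellipsoid of largest volume in an origin-symmetric convex body $B\subset\R^N$, then $\mathcal E\subseteq B\subseteq\sqrt N\,\mathcal E$ (John's theorem \cite{ball}).

(F3) For a Markov chain $X\to Y\to Y'$ on a finite set $\Omega$, mutual information satisfies $0\le I(X;Y)\le\ln|\Omega|$ and $I(X;Y)-I(X;Y')=I(X;Y\mid Y')$. Relative entropy satisfies Pinsker's inequality $\|\mu-\mu'\|_1\le\sqrt{2\,\mathrm{KL}(\mu\|\mu')}$ \cite{cover}.

\section{Problem Statement}\label{sec:problem}

\subsection{Network dynamics and assumptions}
The opinions $x(t)\in\R^N$ of $N\ge2$ agents obey
\[
\dot x_i=\sum_{j}|a_{ij}(t)|\bigl(\sgn(a_{ij}(t))\,x_j-x_i\bigr)+u_i .
\]
With $L_{ii}=\sum_j|a_{ij}|$ and $L_{ij}=-a_{ij}$ for $i\ne j$, this reads
\begin{equation}\label{eq:sys}
\dot x(t)=-L(t)x(t)+u(t).
\end{equation}
A \emph{network} is a function $L(\cdot)$ whose weights satisfy the following assumptions.
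\begin{itemize}
\item[(A1)] Each $a_{ij}$ is measurable.
\item[(A2)] $a_{ii}\equiv0$ for all $i$.
\item[(A3)] $|a_{ij}(t)|\le M_0$ for almost all $t$.
\end{itemize}
Let $\Phi(t,s)$ be the transition matrix of $-L$. The rows of $L$ are diagonally dominant and $\|L\|_\infty\le2NM_0$. Hence, for $t\ge s$,
\begin{equation}\label{eq:phi}
\|\Phi(t,s)\|_\infty\le1,\quad \|\Phi(t,s)^{-1}\|_\infty\le e^{2NM_0(t-s)}.
\end{equation}
A network is called weight-balanced if it is so at almost every time. In that case the columns of $L$ are diagonally dominant too, so $\|\Phi(t,s)\|_1\le1$.

\subsection{Tolerance, effort and causality}
Fix $M_0$, the initial state $x(0)$ and a target $x_d\in\R^N$.

\begin{definition}
A \emph{tolerance} is a bounded continuous function $\varepsilon:[0,\infty)\to(0,\infty)$ with $\|x(0)-x_d\|_\infty<\varepsilon(0)$. A locally integrable input is \emph{feasible} on $[0,\tau]$ if
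\begin{equation}\label{eq:spec}
\|x(t)-x_d\|_\infty\le\varepsilon(t)\quad\text{for all }t\in[0,\tau].
\end{equation}
Its \emph{effort} is $E_p(u,\tau)=\int_0^\tau\|u(t)\|_p\,dt$. For a given network, $E_p^*(\tau)$ is the infimum of $E_p(u,\tau)$ over the inputs feasible on $[0,\tau]$.
\end{definition}

Specifications of the form \eqref{eq:spec} are familiar from funnel control \cite{ilchmann}. If $\varepsilon(t)\to0$, they force $x(t)\to x_d$ at a prescribed rate. The benchmark $E^*_p(\tau)$ knows both $\tau$ and the whole network in advance.

\begin{definition}
A \emph{causal controller} for a class of networks assigns to each network in the class an input that is feasible on every interval $[0,\tau]$. Networks that agree almost everywhere on $[0,\tau]$ must receive inputs that agree almost everywhere on $[0,\tau]$.
\end{definition}

Controllers are thus deterministic. The goal is a causal controller with $E_p(u,\tau)\le C\,E_p^*(\tau)+\eta$ for all networks and all $\tau$, where $\eta$ is arbitrarily small and $C$ depends only on $N$.

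\subsection{The sampled problem}
We first solve a more general problem in discrete time. Fix a norm $\|\cdot\|$ on $\R^N$ and consider
\begin{equation}\label{eq:disc}
\xi_n=P_n\xi_{n-1}+w_n+v_n,\qquad n\ge1,
\end{equation}
with $\xi_0$ given. At step $n$ the matrix $P_n$, the disturbance $w_n$ and a loss $f_n$ are revealed. An \emph{online rule} then chooses the \emph{impulse} $v_n$. Put
\[
J_n=\sum_{j\le n}\bigl(\|v_j\|+f_j(\xi_j)\bigr),
\]
and let $J_n^*$ be the infimum of $J_n$ over all impulses. It is finite and nondecreasing in $n$. Write $\Psi(n,s)=P_n\cdots P_{s+1}$, with $\Psi(n,n)=I$.

\begin{definition}
An online rule is \emph{$C$-efficient at step $n$} if
\[
\sum_{j\le n}\|v_j\|\le C J_n^*\quad\text{and}\quad\sum_{j\le n}f_j(\xi_j)\le J_n^*.
\]
\end{definition}

An efficient rule obeys every constraint imposed through an indicator loss. The uncontrolled trajectory of \eqref{eq:disc} is known online. Subtracting it and translating the losses, we assume $\xi_0=0$ and $w_n=0$ whenever we construct a rule.

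\section{Controller Design Methodology}\label{sec:design}

Five lemmas lead to the two theorems. The first handles dynamics that average isometries. The second reduces general dynamics to the choice of a finite memory, and the remaining three construct such memories.

For $P_n=I$, Lemma~\ref{lem:steiner} is Sellke's theorem \cite{sellke}. The proof uses his functional Steiner point, with one added averaging step.

\begin{lemma}\label{lem:steiner}
Consider \eqref{eq:disc} in a normed space of dimension $d$, and suppose that every $P_n$ is a convex combination of linear isometries. Then some online rule is $d$-efficient at every step.
\end{lemma}

\begin{proof}
Let $D$ be the unit ball of the dual norm. For $\theta\in D$, set $G_0=0$ and
\[
G_n(\theta)=\inf_{v_1,\dots,v_n}\bigl(J_n-\theta^\top\xi_n\bigr).
\]
Since $\|\xi_n\|\le\sum_j\|v_j\|$, the function $G_n$ is nonnegative and bounded on $D$. It is concave, and $G_n(0)=J_n^*$. In the interior of $D$ the infimum is attained, by coercivity. Wherever $G_n$ is differentiable, every minimizer ends at $-\nabla G_n(\theta)$.

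Write $P_n=\sum_k\lambda_kO_k$ with isometries $O_k$, and put
\[
\bar G(\theta)=\sum_k\lambda_kG_{n-1}(O_k^\top\theta).
\]
Split off the last step of a minimizer, and use $\|v_n\|\ge\theta^\top v_n$ and then concavity. For almost all $\theta\in D$ this gives
\begin{align}
G_n(\theta)&\ge G_{n-1}(P_n^\top\theta)+f_n(-\nabla G_n(\theta))\notag\\
&\ge\bar G(\theta)+f_n(-\nabla G_n(\theta)).\label{eq:grow}
\end{align}
By continuity, $G_n\ge\bar G$ throughout the interior of $D$.

Fix $r\in(0,1)$ and let the rule move to
\begin{equation}\label{eq:steiner}
\xi_n=-\avg_{rD}\nabla G_n=-\frac dr\int_{\partial D}G_n(r\theta)\,\nu(\theta)\,d\pi(\theta).
\end{equation}
Here $\pi$ is the cone measure, that is, the radial projection of the uniform distribution on $D$. The vector $\nu(\theta)$ is the outer normal scaled so that $\theta^\top\nu(\theta)=1$, which gives $\|\nu(\theta)\|=1$. The second equality is the divergence theorem.

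Each $O_k^\top$ preserves $D$, Lebesgue measure and $\pi$. Hence $\bar G$ and $G_{n-1}$ have the same averages over $rD$ and over its boundary. Moreover, replacing $G_n$ by $\bar G$ in \eqref{eq:steiner} yields $\sum_k\lambda_kO_k\xi_{n-1}=P_n\xi_{n-1}$. From \eqref{eq:grow} and Jensen's inequality we obtain
\begin{align*}
\|v_n\|&\le\frac dr\int_{\partial D}(G_n-G_{n-1})(r\theta)\,d\pi(\theta),\\
f_n(\xi_n)&\le\avg_{rD}\,(G_n-G_{n-1}).
\end{align*}
Both bounds telescope. By concavity, any centrally symmetric average of $G_n$ is at most $G_n(0)$. The rule is therefore $(d/r)$-efficient.

Finally, $G_n(r\theta)$ is bounded and concave in $r$, so \eqref{eq:steiner} converges as $r\uparrow1$. The limit is an online rule, and it is $d$-efficient by lower semicontinuity.
\end{proof}

For general dynamics we measure vectors at step $n$ in an auxiliary norm $|\cdot|_n$, with unit ball $B_n$. We also use a fixed norm $|\cdot|$ and invertible matrices $T_n$. Both $|\cdot|_n$ and $T_n$ may depend only on $P_1,\dots,P_n$, and for all $y$ we require
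\begin{equation}\label{eq:norms}
\begin{gathered}
|P_ny|_n\le|y|_{n-1},\qquad |y|_n\le\|y\|\le\Gamma_n|y|_n,\\
|T_ny|_n\le|y|\le\beta\,|T_ny|_n ,
\end{gathered}
\end{equation}
with $\Gamma_n$ nondecreasing. In the \emph{network case}, $\|P_n\|_\infty\le1$, all these norms equal $\|\cdot\|_\infty$, $T_n=I$ and $\beta=\Gamma_n=1$.

\begin{definition}\label{def:memory}
A \emph{memory} with $m$ slots is an online choice of numbers $k_n\in\{1,\dots,m+1\}$. At step $n$ the slots $q\ge k_n$ are \emph{erased}. Slot $q$ has a time stamp $s_q(n)$, defined by $s_q(0)=0$ and
\[
s_q(n)=\begin{cases}s_q(n-1),&q<k_n,\\ n,&q\ge k_n.\end{cases}
\]
A \emph{ledger} for an impulse $v$ applied at step $s\ge1$ consists of slot contents $y_n^q\in\R^N$ that vanish for $n<s$ and satisfy
\begin{equation}\label{eq:ledger}
\sum_{q=1}^m\Psi(n,s_q(n))\,y_n^q=\Psi(n,s)\,v\qquad(n\ge s).
\end{equation}
Its \emph{deposit} in slot $q$ at step $n$ is $y_n^q-y_{n-1}^q$ if $q<k_n$, and $y_n^q$ otherwise. The size of this deposit is measured in $|\cdot|_{s_q(n)}$. The memory has \emph{overhead} $\kappa$ up to a given step if, up to that step, every impulse has a ledger whose deposits have total size at most $\kappa|v|_s$.
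\end{definition}

The stamps always satisfy $s_1(n)\le\dots\le s_m(n)\le n$. A ledger imitates one impulse by fictitious impulses at the remembered instants. Ledgers appear only in the analysis, and the controller never computes them.

\begin{lemma}\label{lem:reduce}
Assume \eqref{eq:norms}. A memory with $m$ slots and overhead $\kappa$ yields an online rule that is $2\beta\kappa mN\Gamma_n$-efficient at every step $n$ up to which the overhead bound holds.
\end{lemma}

\begin{proof}
On $Z=(\R^N)^m$ define
\begin{align*}
\|z\|_Z&=\frac1{2\beta\kappa}\sum_q|z^q|,\\
F_nz&=\sum_q\Psi(n,s_q(n))\,T_{s_q(n)}z^q .
\end{align*}
By \eqref{eq:norms}, $|F_nz|_n\le2\beta\kappa\|z\|_Z$. The map $F_n$ is onto, by \eqref{eq:ledger} with $s=n$, so $f_n\circ F_n$ is a loss. On the subspace $Z_n=\{z:z^q=0\text{ for }q\ge k_n\}$ we have $F_n=P_nF_{n-1}$.

Run the rule of Lemma~\ref{lem:steiner} in $Z$, with identity dynamics and $z_0=0$. At step $n$ give it two losses in turn: the indicator of $Z_n$, and then $f_n\circ F_n$. Call its answers $z_n'$ and $z_n$, and set $\xi_n=F_nz_n$. Then
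\[
v_n=F_n(z_n-z_n')+P_nF_{n-1}(z_n'-z_{n-1}).
\]
Thus $\sum_{j\le n}\|v_j\|$ is at most $2\beta\kappa\Gamma_n$ times the distance traveled in $Z$. The two problems incur the same losses, and $\dim Z=mN$. It therefore suffices to show that the optimal cost in $Z$ after $2n$ losses is at most $J_n^*$.

Consider an impulse $v$ at step $s$ and a ledger for it that meets the overhead bound. In the coordinates $z^q=T_{s_q}^{-1}y^q$, the ledger defines a path in $Z$. At step $j$ the path first empties the erased slots, which brings it into $Z_j$, and then makes the deposits. The content of a slot is the sum of the deposits made since it was last erased, so emptying costs no more in total than depositing. By \eqref{eq:norms}, the length of the path in $\|\cdot\|_Z$ is at most $|v|_s\le\|v\|$.

Now take any impulses $v_1^*,\dots,v_n^*$ and add their paths. The sum meets every constraint $Z_j$. By \eqref{eq:ledger}, $F_j$ maps it to the state that these impulses produce at step $j$. Its cost is therefore at most their cost $J_n$.
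\end{proof}

We next decide which slots to erase. At step $n$, write $s_q=s_q(n-1)$ and put
\[
R_0=\{0\},\qquad R_q=\Psi(n,s_q)B_{s_q}\quad(1\le q\le m).
\]
The set $R_q$ describes what a unit content of slot $q$ can still achieve. By \eqref{eq:norms}, $R_0\subseteq R_1\subseteq\dots\subseteq R_m\subseteq B_n$. Call slot $q$ \emph{$\Lambda$-redundant} at step $n$ if
\begin{equation}\label{eq:red}
R_q\subseteq\Lambda R_{q-1}+\tfrac12B_n .
\end{equation}

\begin{lemma}\label{lem:overhead}
Assume \eqref{eq:norms}. If $k_n$ is a $\Lambda$-redundant slot at every step $n$, then the memory has overhead $2(1+\Lambda)m$ for all time.
\end{lemma}

\begin{proof}
Fix an impulse $v$ at step $s$. The sequence $q_n=\min\{k_s,\dots,k_n\}$ is nonincreasing, so it splits the steps $n\ge s$ into at most $m$ runs on which it is constant. During the run with $q_n=q$, the ledger will use only the slots $q-1$ and $q$.

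At the first step $n$ of this run, $k_n=q$. The previous run, if any, used only slots numbered $q$ or higher, so all its contents are erased. Deposit $\Psi(n,s)v$ in slot $q$. This deposit has size at most $|v|_s$, whatever happened in the earlier runs.

At a later step of the run with $k_n>q$, do nothing. At a later step with $k_n=q$, let $y$ be the content of slot $q$ and let $c=|y|_{s_q}$. By \eqref{eq:red},
\[
\Psi(n,s_q)y=\Psi(n,s_{q-1})y'+y''
\]
with $|y'|_{s_{q-1}}\le\Lambda c$ and $|y''|_n\le c/2$. The first term is absent when $q=1$. Deposit $y'$ in slot $q-1$ and $y''$ in the newly erased slot $q$. This preserves \eqref{eq:ledger}.

Each deposit in slot $q$ is at most half as large as the preceding one, so these deposits total at most $2|v|_s$ during the run. The deposits in slot $q-1$ total at most $2\Lambda|v|_s$. Summing over the runs proves the claim.
\end{proof}

The next lemma shows that a number of slots depending only on $N$ is enough. Part (a) passes to a doubled state space, as in Hendrickx's lifting \cite{hendrickx}, and applies the classical reversal of a Markov kernel by Bayes' rule. Part (b) is a volume argument of the kind used in the ellipsoid method.

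\begin{lemma}\label{lem:exists}
Assume \eqref{eq:norms}, and consider any step $n$.
\begin{itemize}
\item[(a)] In the network case, if $m\ge8N\ln(2N)$, then some slot is $1$-redundant.
\item[(b)] In general, if $m>N\log_2(1+8\sqrt N)$, then some slot is $4\sqrt N$-redundant.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $A_0=0$ and $A_q=\Psi(n,s_q)$. Then $A_{q-1}=A_qW_q$, where $W_1=0$ and $W_q=\Psi(s_q,s_{q-1})$ for $q\ge2$. All these matrices have $\ell_\infty$ norm at most one.

Every matrix $W$ with $\|W\|_\infty\le1$ defines a Markov kernel on $\Omega=\{\pm e_1,\dots,\pm e_N\}$. From $e_i$, move to $\sgn(W_{ij})e_j$ with probability $|W_{ij}|$, and with the remaining probability move to a uniform point of $\Omega$. From $-e_i$, make the mirror image of this move. The mean position after one move from $\omega$ is $W^\top\omega$.

Let $X$ be uniform on $\Omega$, and generate the chain
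\[
X\to Y_m\to Y_{m-1}\to\dots\to Y_0
\]
with the kernels of $A_m,W_m,\dots,W_1$. Its law is invariant under a global change of sign, and $\mathbb E[Y_q\mid X]=A_q^\top X$. By (F3), the $m$ numbers $I(X;Y_q\mid Y_{q-1})$ sum to at most $\ln(2N)$. Choose $q$ with
\begin{equation}\label{eq:info}
I(X;Y_q\mid Y_{q-1})\le\frac1{8N}.
\end{equation}
For $\omega\in\Omega$ define two distributions on $\Omega^2$:
\begin{align*}
\mu_\omega(a,b)&=\mathbb P(Y_{q-1}=a,\,Y_q=b\mid X=\omega),\\
\mu'_\omega(a,b)&=\mathbb P(Y_{q-1}=a\mid X=\omega)\\
&\qquad\times\mathbb P(Y_q=b\mid Y_{q-1}=a).
\end{align*}
The left side of \eqref{eq:info} is the average of $\mathrm{KL}(\mu_\omega\|\mu'_\omega)$ over the $2N$ points $\omega$. The points $\omega$ and $-\omega$ contribute equally, so each relative entropy is at most $1/8$. Pinsker's inequality gives $\|\mu_\omega-\mu'_\omega\|_1\le1/2$.

Let $H$ be the matrix whose $j$th row is $\mathbb E[Y_q\mid Y_{q-1}=e_j]^\top$, taken to be zero if the condition has probability zero. Then $\|H\|_\infty\le1$, and $\mathbb E[Y_q\mid Y_{q-1}]=H^\top Y_{q-1}$ by symmetry. The mean of $b$ is $A_q^\top e_i$ under $\mu_{e_i}$ and $H^\top A_{q-1}^\top e_i$ under $\mu'_{e_i}$. Since $\|b\|_1=1$ on $\Omega$, these two means differ by at most $1/2$ in $\ell_1$. This holds for every $i$, so
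\[
\|A_q-A_{q-1}H\|_\infty\le\tfrac12 .
\]
Thus \eqref{eq:red} holds with $\Lambda=1$.

(b) Put $\Lambda=4\sqrt N$ and $Q_q=R_q+(2\Lambda)^{-1}B_n$. Let $\mathcal E_q$ be the ellipsoid of largest volume in $Q_q$. If slot $q$ is not $\Lambda$-redundant, then $Q_q$ contains a point outside $\Lambda Q_{q-1}$, and hence outside $\Lambda\mathcal E_{q-1}$. In suitable linear coordinates, $\mathcal E_{q-1}$ is the Euclidean unit ball and $Q_q$ contains $\conv(\mathcal E_{q-1}\cup\{\pm\Lambda e_1\})$. For all $\theta$,
\[
\tfrac1N\Lambda^2\theta_1^2+\bigl(1-\tfrac1N\bigr)\sum_{i\ge2}\theta_i^2\le\max\{\Lambda^2\theta_1^2,\|\theta\|_2^2\}.
\]
Comparing support functions, we see that $Q_q$ contains the ellipsoid with one semi-axis $4$ and all other semi-axes $\sqrt{1-1/N}$. The volume of $\mathcal E_q$ is therefore at least $4/\sqrt e>2$ times that of $\mathcal E_{q-1}$. But $Q_m\subseteq(1+2\Lambda)Q_0$. If no slot were redundant, we would have $2^m\le(1+2\Lambda)^N$, a contradiction.
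\end{proof}

On shorter horizons a smaller memory suffices. It erases slots like a binary counter, as in the logarithmic method of Bentley and Saxe \cite{bentley}. In the network case, set $n_0=0$. Let $n_j$ be the first $n>n_{j-1}$ at which $\Psi(n,n_{j-1})$ fails to have an inverse of norm at most $2$. Let $j(n)$ be the largest $j$ with $n_j\le n$.

\begin{lemma}\label{lem:counter}
In the network case, for every $m\ge1$ there is a memory with $m$ slots that has overhead $m+2$ as long as $j(n)<2^m$.
\end{lemma}

\begin{proof}
For $1\le j<2^m$, let $2^{b(j)}$ be the largest power of $2$ dividing $j$, and set $k_{n_j}=m-b(j)$. At all other steps set $k_n=m+1$. Then $s_m(n)=n_{j(n)}$.

For an impulse $v$ at step $s$, deposit $\Psi(s,s_m(s))^{-1}v$ in slot $m$. This has size at most $2\|v\|_\infty$. Whenever the occupied slot is erased, at some step $n=n_j$, deposit $\Psi(n,s)v$ in slot $m-b(j)$. That slot is next erased at step $n_{j'}$, where $j'=j+2^{b(j)}$, and $b(j')>b(j)$. So there are at most $m$ further deposits, each of size at most $\|v\|_\infty$.
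\end{proof}

We can now return to the continuous-time network.

\begin{theorem}\label{thm:main}
Fix $N\ge2$, $M_0$, $x(0)$, $x_d$, a tolerance $\varepsilon$ and a number $\eta>0$. Put
\[
\ell(\tau)=\min\{\log_2(2+3NM_0\tau),\ 8N\ln(2N)\}.
\]
\begin{itemize}
\item[(a)] System \eqref{eq:sys} has a causal controller for the class of all networks satisfying (A1)--(A3) such that, for every network, every $\tau\ge0$ and every $p\in[1,\infty]$,
\[
E_p(u,\tau)\le86\,N^{1+1/p}\,\ell(\tau)^2\,E_p^*(\tau)+\eta .
\]
\item[(b)] For each $p\in[1,\infty]$, it has a causal controller for the weight-balanced networks satisfying (A1)--(A3) such that, for every such network and every $\tau\ge0$,
\[
E_p(u,\tau)\le N\,E_p^*(\tau)+\eta .
\]
\end{itemize}
In both cases $x(t)\to x_d$ if $\varepsilon(t)\to0$.
\end{theorem}

\begin{proof}
Let $\|\cdot\|$ be $\|\cdot\|_\infty$ in case (a) and $\|\cdot\|_p$ in case (b). By \eqref{eq:phi} and (F1), $\|\Phi(t,s)\|\le1$ for $t\ge s$ in both cases.

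\textbf{Step 1} (Sampling). Put $D_0=2NM_0\|x_d\|_\infty$, which bounds $\|L(t)x_d\|_\infty$. Variation of constants gives
\begin{equation}\label{eq:drift}
\|\Phi(t,s)y-x_d\|_\infty\le\|y-x_d\|_\infty+D_0(t-s).
\end{equation}
Let $\bar\varepsilon=\sup\varepsilon$, choose $\gamma\in(0,1]$ with $N\gamma(D_0+2\bar\varepsilon)\le\eta$, and put $\rho(t)=1-\gamma te^{-t}$. Then $\rho(0)=1$, and $1/2<\rho(t)<1$ for $t>0$.

Choose times $0=t_0<t_1<\cdots$ tending to infinity such that, for all $n\ge0$,
\begin{equation}\label{eq:mesh}
\varepsilon_n+D_0(t-t_n)\le\varepsilon(t)/\rho(t)\quad\text{on }[t_n,t_{n+2}].
\end{equation}
Here $\varepsilon_0=\|x(0)-x_d\|_\infty$ and $\varepsilon_n=\varepsilon(t_n)$ for $n\ge1$. To do so, first use $\varepsilon_0<\varepsilon(0)$ to pick $t_1$ such that the inequality for $n=0$ holds on $[0,2t_1]$. The function $\varepsilon/\rho-\varepsilon$ is continuous and positive on $[t_1,\infty)$. So any continuation with $t_2\le2t_1$ works, provided it is fine enough on each compact interval. These times do not depend on the network.

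Consider \eqref{eq:disc} with $\xi_0=x(0)$, $P_n=\Phi(t_n,t_{n-1})$ and $w_n=0$. Let $f_n$ be the indicator of $\{y:\|y-x_d\|_\infty\le\varepsilon_n\}$. A feasible input $u^*$ produces the same states at the times $t_n$ as the impulses $\int_{t_{n-1}}^{t_n}\Phi(t_n,t)u^*(t)\,dt$, and these impulses cost no more. Hence, for $t_n\le\tau$, $J_n^*$ is at most $E_\infty^*(\tau)$ in case (a) and at most $E_p^*(\tau)$ in case (b).

\textbf{Step 2} (The sampled rule). In case (b), (F1) and Lemma~\ref{lem:steiner} give an $N$-efficient rule.

In case (a), let $h$ be the least integer with $2^h\ge8N\ln(2N)$. For $0\le i\le h$, let $\mathcal R_i$ be the rule of Lemma~\ref{lem:reduce} with $m=2^i$ slots. For $i<h$ it uses the memory of Lemma~\ref{lem:counter} and is valid while $j(n)<2^{2^i}$. For $i=h$ it takes $k_n$ to be the first $1$-redundant slot, and it is always valid by Lemmas~\ref{lem:overhead} and~\ref{lem:exists}(a). Every overhead is at most $4m$, so $\mathcal R_i$ is $(8N\cdot4^i)$-efficient while it is valid.

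Simulate all these rules. At step $n$, move to the state of the valid rule with the smallest index $i(n)$. This state meets the constraint. The index $i(n)$ is nondecreasing, and
\[
2^{i(n)}\le2\min\{\log_2(2+j(n)),\ 8N\ln(2N)\}.
\]
By \eqref{eq:phi}, $2NM_0(t_{n_j}-t_{n_{j-1}})>\ln2$. So $j(n)\le3NM_0t_n$, and $2^{i(n)}\le2\ell(t_n)$.

The distance of any rule from the uncontrolled trajectory is at most the effort it has spent so far. A switch at step $n$ thus costs at most the effort of the old rule up to step $n-1$ plus that of the new rule up to step $n$. Consequently the effort of each rule, up to the last step at which it is used, is counted at most twice. Therefore
\begin{equation}\label{eq:sampled}
\sum_{j\le n}\|v_j\|\le2\sum_{i\le i(n)}8N\,4^iJ_n^*\le86\,N\,\ell(t_n)^2J_n^* .
\end{equation}

\textbf{Step 3} (Spreading the impulses). Let $\bar u=0$ on $[0,t_1)$, and for $n\ge1$ let
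\[
\bar u(t)=\frac{\Phi(t,t_n)\,v_n}{t_{n+1}-t_n}\quad\text{on }[t_n,t_{n+1}).
\]
This input depends only on the network up to time $t$, and
\begin{equation}\label{eq:spread}
\int_0^\tau\|\bar u(t)\|\,dt\le\sum_{0<t_n\le\tau}\|v_n\|.
\end{equation}
Let $\bar x$ be its trajectory. On $[0,t_1]$ we have $\bar x(t)=\Phi(t,0)\xi_0$. By induction, on $[t_n,t_{n+1}]$ with $n\ge1$,
\[
\bar x(t)=(1-\alpha)\Phi(t,t_{n-1})\xi_{n-1}+\alpha\,\Phi(t,t_n)\xi_n,
\]
where $\alpha=(t-t_n)/(t_{n+1}-t_n)$. By \eqref{eq:drift} and \eqref{eq:mesh}, for all $t$,
\begin{equation}\label{eq:almost}
\|\bar x(t)-x_d\|_\infty\le\varepsilon(t)/\rho(t)\le2\bar\varepsilon .
\end{equation}

\textbf{Step 4} (Removing the slack). The controller applies
\[
u=\rho\,\bar u+(1-\rho)\,L(t)x_d+\dot\rho\,(\bar x-x_d).
\]
Substitution in \eqref{eq:sys} shows that the resulting trajectory is $x=x_d+\rho(\bar x-x_d)$. By \eqref{eq:almost}, it satisfies \eqref{eq:spec} for all $\tau$. Since $\int_0^\infty(1-\rho)=\gamma$ and $\int_0^\infty|\dot\rho|\le\gamma$, the last two terms of $u$ cost at most $N\gamma(D_0+2\bar\varepsilon)\le\eta$ in every $\ell_p$ norm.

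Part (b) now follows from \eqref{eq:spread} and Steps 1 and 2. Part (a) follows from \eqref{eq:sampled}, \eqref{eq:spread}, Step~1 and $\|y\|_\infty\le\|y\|_p\le N^{1/p}\|y\|_\infty$.
\end{proof}

The Laplacian structure improves the exponent, but the method does not depend on it. Define the \emph{transient gain} of \eqref{eq:disc} by
\begin{equation}\label{eq:gain}
\Gamma_n=\max_{1\le s\le j\le n}\|\Psi(j,s)\|.
\end{equation}

\begin{theorem}\label{thm:ltv}
There is an absolute constant $c$ such that the following statements hold for every $N\ge2$ and every norm on $\R^N$.
\begin{itemize}
\item[(a)] A single online rule for \eqref{eq:disc} is $c\,N^4(\ln N)^2\,\Gamma_n$-efficient at every step $n$, for all matrices, disturbances and losses.
\item[(b)] Fix any matrices $P_1,\dots,P_n$ and any online rule, which may know these matrices in advance. There are losses for which $J_n\ge\Gamma_nJ_n^*$, with $J_n$ arbitrarily large.
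\end{itemize}
Hence a sequence of matrices admits a finite ratio, uniform over horizons and losses, if and only if $\sup_n\Gamma_n<\infty$.
\end{theorem}

\begin{proof}
(a) Since $\xi_0=0$, we may replace $P_1$ by $0$. Let $B_0$ be the unit ball of $\|\cdot\|$, and define
\[
B_n=\conv(B_0\cup P_nB_{n-1}).
\]
For $n\ge1$ this is the convex hull of the sets $\Psi(n,s)B_0$ with $1\le s\le n$. Hence $B_0\subseteq B_n\subseteq\Gamma_nB_0$. Let $T_n$ map the Euclidean unit ball onto the largest ellipsoid in $B_n$. By (F2), conditions \eqref{eq:norms} hold with $|\cdot|=\|\cdot\|_2$, $\beta=\sqrt N$, $\Gamma_0=1$ and the gain \eqref{eq:gain}.

Take $m=\lfloor N\log_2(1+8\sqrt N)\rfloor+1$. Lemmas~\ref{lem:overhead} and~\ref{lem:exists}(b) give a memory with overhead $2(1+4\sqrt N)m$. Lemma~\ref{lem:reduce} then gives the factor $4\sqrt N(1+4\sqrt N)m^2N\Gamma_n$, which has the stated order.

(b) Take $\xi_0=0$ and no disturbances. Choose $s\le j\le n$ and a vector $v$ of arbitrarily large norm with $\|\Psi(j,s)v\|=\Gamma_n\|v\|$. Let all losses vanish except $f_j$, which is the indicator of one of the two points $\pm\Psi(j,s)v$. For either choice, $J_n^*\le\|v\|$. The point $P_j\xi_{j-1}$ does not depend on the choice, so one of the two points is at distance at least $\Gamma_n\|v\|$ from it.
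\end{proof}

\section{Example and Lower Bounds}\label{sec:lower}

We first compare Theorem~\ref{thm:main} with the law \eqref{eq:ff}. Let $N=2$, $a_{12}\equiv0$, $a_{21}(t)=\sgn\sin(t^2)$ and $x(0)=x_d=(1,0)^\top$. This network meets the hypotheses of \cite{priya}, with root set $\{1\}$. Under \eqref{eq:ff} we get $x\equiv x_d$ and $u=(0,-a_{21})^\top$, so the effort on $[0,\tau]$ is $\tau$.

Now let $S(t)=\int_0^ta_{21}$, which converges by the alternating series test. Without input, $x_1\equiv1$ and the second opinion is
\[
x_2^{0}(t)=S(t)-\int_0^te^{s-t}S(s)\,ds,
\]
which tends to zero. For the tolerance $\varepsilon(t)=|x_2^0(t)|+e^{-t}$ we therefore have $E_p^*\equiv0$. The controller of Theorem~\ref{thm:main}(a) makes the opinions converge to $x_d$ with total effort at most $\eta$.

The next result shows that some loss against foresight is unavoidable, even on an undirected star.

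\begin{proposition}\label{prop:star}
Let $M_0=1$, $\varepsilon\equiv1$ and $x(0)=x_d=2e_N$. For every causal controller for the undirected networks, there is an undirected network such that, for all integers $r\ge1$,
\[
E_\infty(u,rN)\ge\tfrac25(N-1)r-1,\qquad E_\infty^*(rN)\le2r .
\]
In particular, no factor below $(N-1)/5$ holds on all horizons, whatever additive constant is allowed.
\end{proposition}

\begin{proof}
Divide time into rounds of length $N$. A round begins with a unit interval without links, followed by unit windows $i=1,\dots,N-1$. In window $i$ the only link is $a_{iN}=a_{Ni}=\sigma_i\in\{\pm1\}$. Choose $\sigma_i$ so that $\sigma_ix_i\le0$ at the start of the window. Causality makes this recursive choice possible.

Without input, the window would replace $x_N$ by $(1-\lambda)x_N+\lambda\sigma_ix_i$, where $\lambda=(1-e^{-2})/2>2/5$. Since $x_N\ge1$, this is a decrease of at least $\lambda$. By \eqref{eq:phi}, the effort in the window is at least $\lambda$ plus the actual increase of $x_N$. In an interval without links, the effort is at least the increase of $x_N$. The increases sum to at least $-1$, which proves the first bound.

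With foresight, use the first interval of each round to move along a segment to $(\sigma_1,\dots,\sigma_{N-1},1)^\top$. This costs at most $2$. That state satisfies \eqref{eq:spec} and is an equilibrium for the rest of the round.
\end{proof}

Every link of this star is active for one time unit in each interval of length $N$. Uniform connectivity therefore does not remove the loss. For $p=\infty$, Theorem~\ref{thm:main}(b) is optimal up to a constant factor. Theorem~\ref{thm:main}(a) is optimal up to $O(\log^2N)$ when $M_0=1$ and the horizon lies between $N$ and a fixed power of $N$.

We next show that the network must be observed. Call a causal controller \emph{blind} if it has the following property. Whenever it produces the trajectory $x$ on a network $L$, and $L'(t)x(t)=L(t)x(t)$ for almost all $t\le\tau$, it applies the same input to $L'$ as to $L$ on $[0,\tau]$. Every static or dynamic feedback of the opinions alone, with unique closed-loop solutions, is blind.

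\begin{proposition}\label{prop:blind}
Let $N=4$, $M_0=1$, $\varepsilon\equiv1$ and $x(0)=x_d=4e_4$. For every blind causal controller for the class of all networks and every integer $k\ge1$, there are a network and a time $\tau$ with $E_\infty(u,\tau)=k$ and $E_\infty^*(\tau)\le1$.
\end{proposition}

\begin{proof}
Let $L$ have no links before time $1$, and afterwards only the link $a_{34}=a:=1/(96k)$. For $t\ge1$, agent $3$ has the drift $g=a(x_4-x_3)\in[2a,6a]$. Since $x_3$ is bounded, the effort is unbounded. Choose $\tau$ with $E_\infty(u,\tau)=k$.

Agents $1$ and $2$ have no drift, so the curve $(x_1,x_2)$ has $\ell_\infty$ length at most $k$ on $[0,\tau]$. The grid of spacing $1/k$ in $[-1,1]^2$ has $(2k+1)^2$ points. A curve passing within $1/(4k)$ of all of them has length at least $((2k+1)^2-1)/(2k)>k$. So some grid point $(y_1,y_2)$ stays at distance more than $1/(4k)$ from the curve. By uniform continuity, there are piecewise constant functions $j(t)\in\{1,2\}$ and $\sigma(t)\in\{\pm1\}$ with $\sigma(x_j-y_j)\ge1/(8k)$ on $[0,\tau]$. Put
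\[
\alpha=\frac{1-\sigma y_j}{3-\sigma y_j}\in[0,\tfrac12],\qquad \zeta=\alpha x_4+(1-\alpha)\sigma x_j .
\]
Then $3\alpha+(1-\alpha)\sigma y_j=1$. Since $x_4\ge3$ and $x_3\le1$, we get $\zeta-x_3\ge1/(16k)$. Hence $w:=g/(\zeta-x_3)$ lies in $(0,1]$.

Let $L'$ have only the links $a'_{34}=\alpha w$ and $a'_{3j}=\sigma(1-\alpha)w$ for $1\le t\le\tau$, and no links at other times. Along $x$ it gives agent $3$ the drift $w(\zeta-x_3)=g$. So $L'x=Lx$ on $[0,\tau]$, and the controller spends $k$ on $L'$ as well.

The state $(y_1,y_2,1,3)^\top$ satisfies \eqref{eq:spec} and is an equilibrium of $L'(t)$ for every $t$. Moving to it along a segment during $[0,1]$ costs at most $1$.
\end{proof}

Finally, the polynomial in Theorem~\ref{thm:ltv}(a) cannot be linear, so general time-varying dynamics are strictly harder than none. We deduce this from \emph{layered tree traversal}. A rooted tree with nonnegative edge lengths is revealed one layer at a time, and each layer has at most $k$ nodes. A searcher must always move to a node of the newest layer. Its traveled distance is compared with the distance from the root to the last layer. Bubeck, Coester and Rabani \cite{bcr23} proved that every randomized searcher has ratio $\Omega(k^2)$. They state the bound for layered graphs, which reduce to layered trees \cite{fiat}. The grouping of edges below follows \cite{bcr22}.

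\begin{proposition}\label{prop:tree}
Consider \eqref{eq:disc} with the $\ell_1$ norm. Suppose that an online rule satisfies $J_n\le CJ_n^*$ for all $n$, all losses and all matrices with $\|P_n\|_1\le1$. Then $C=\Omega(N^2)$.
\end{proposition}

\begin{proof}
Let $k=\lfloor N/3\rfloor$, and consider a layered tree with at most $k$ nodes per layer. A \emph{chain} at step $n$ is a maximal set of revealed edges that have the same nonempty set of descendants in layer $n$. These descendant sets are nested or disjoint, so there are at most $2k-1$ chains. The \emph{pieces} at step $n$ are the chains of step $n-1$ and the individual edges that enter layer $n$. Give each piece its own coordinate, and keep the unused coordinates at zero.

Encode a distribution $\mu$ on layer $n$ by the vector with entries $l(c)\mu(c)$. Here $l(c)$ is the total length of the piece $c$, and $\mu(c)$ is the mass below it. Let $f_n$ be the indicator of the polytope of all such vectors. Every chain of step $n-1$ is a union of pieces of step $n-1$. Let $P_n$ add up the coordinates within each such chain and discard the other coordinates. Then $\|P_n\|_1\le1$.

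If $\xi_{n-1}$ and $\xi_n$ encode $\mu_{n-1}$ and $\mu_n$, then
\[
\|\xi_n-P_n\xi_{n-1}\|_1=\sum_c l(c)\,|\mu_n(c)-\mu_{n-1}(c)|,
\]
where $\mu_{n-1}(c)=0$ for a new edge. This is the transportation distance between $\mu_{n-1}$ and $\mu_n$ in the tree. A randomized searcher that follows optimal couplings therefore travels the expected distance $J_n$. Point masses along a shortest path show that $J_n^*$ is at most the distance from the root to layer $n$. The searcher has ratio at most $C$, so $C=\Omega(k^2)$.
\end{proof}

\section{Discussion}\label{sec:disc}

The results separate two kinds of knowledge about a social network. Observing who currently influences whom is indispensable for a worst-case effort guarantee, since a deterministic controller that only polls opinions can overspend by an arbitrary factor. A perfect forecast, by contrast, can save at most a polynomial factor. This bound does not depend on how rarely agents interact, how often trust turns into mistrust, or how long the campaign lasts. In the sampled setting, Theorem~\ref{thm:ltv} also covers moving targets, bounds on the average opinion, soft penalties and observed noise.

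These guarantees have limits. The controller acts on every agent, as \eqref{eq:ff} does, but unlike \eqref{eq:ff} it is centralized. It requires the integral \eqref{eq:steiner}, and we make no claim about its running time. We bound the integral of the input norm, and do not bound the peak input or the quadratic energy.

\section{Conclusion}\label{sec:con}

For fully actuated signed networks with bounded weights, we constructed a causal controller that meets a prescribed error tolerance. Its effort is within a factor polynomial in $N$ of the optimum with foresight, up to an arbitrarily small additive constant, and no connectivity or structural balance is needed. The same construction shows that a fully actuated, discrete-time, linear time-varying system admits a finite ratio for all convex losses exactly when its transient gain is bounded.

For the maximum norm, the best factor has order $N$ on weight-balanced networks. For general directed networks on unbounded horizons we have not determined the exponent: the factor lies between $\Omega(N)$ and $O(N^3\log^2N)$. Closing this gap, and finding a decentralized controller with a comparable guarantee, remain open problems.

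\end{document}
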